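\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\bG}{\mathbb G}
\newcommand{\bF}{\mathbb F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bV}{\mathbf V}
\newcommand{\bD}{\mathbf D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Zero-Sum LQ Mean-Field Games in a Random Environment:\\ Necessary and Sufficient Conditions for Stabilizing Riccati Solutions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

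\begin{document}
\maketitle

\begin{abstract}
We study the coupled Riccati equations of a zero-sum linear quadratic mean-field game on a finite or infinite horizon. The coefficients are bounded and predictable in an arbitrary common filtration. The common noise consists of martingales with bounded bracket densities and may jump. We first show that a stabilizing solution exists if and only if the system is stabilizable and the cost is nondegenerate, uniformly in the initial time. We then show that, for a stabilizable system, a stabilizing solution with the leader-follower signs exists if and only if one player can make the cost uniformly negative and the other can make it uniformly positive. The two strategies may be nonlinear. They must be nonanticipative and jointly well posed in $L^2$, and the leader's must have a delay. This extends a theorem of Aberkane and Dragan on deterministic coefficients, a finite horizon and linear feedback. An example shows that bounded feedback gains no longer give a necessary condition when the coefficients are random.
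\end{abstract}

\section{Introduction}

Linear quadratic (LQ) problems for mean-field stochastic differential equations lead to two coupled Riccati equations, one for the deviation of the state from its mean and one for the mean \cite{Yong}. With a single decision maker, their solvability with positive signs is equivalent to uniform convexity of the cost \cite{Sun17}. In a zero-sum game the quadratic terms are indefinite. Uniform convexity-concavity is then sufficient \cite{Sun21,SWWen,SWWu}, but it is not necessary.

Aberkane and Dragan \cite[Theorem 3.15]{AD} found an exact criterion. The equations have a global solution with the leader-follower signs if and only if some linear feedback of the follower makes the cost uniformly concave and some linear feedback of the leader makes it uniformly convex. Their proof traps the solution between the solutions of two one-player equations and continues it as the solution of an ordinary differential equation. It is confined to deterministic coefficients, Brownian noise, a finite horizon and linear feedback. They leave the infinite horizon open and name the choice of a stability notion as a main obstacle.

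Less is known outside that setting. On an infinite horizon, \cite{LSY} relates saddle points of time-invariant mean-field games to algebraic Riccati equations, and \cite{DAM} studies stabilizing solutions for games without mean-field terms. For random coefficients and one player, solvability on a finite horizon is proved under definite weights in \cite{Tang,ZDM,Pham} and under uniform convexity in \cite{SXY,DWXZ}; jumps are allowed in \cite{ZDM,DWXZ}. For games with random coefficients, sufficient conditions of a structural kind are given in \cite{ZX} for regime switching and in \cite{TLX} for a scalar jump diffusion with cone constraints.

Throughout, the data are bounded and predictable in an arbitrary common filtration, the common martingale noise may jump, and the horizon may be infinite. The precise assumption is (H) below. The contributions are the following.
\begin{itemize}
\item[i)] A stabilizing solution exists if and only if the system is stabilizable and the cost is uniformly nondegenerate (\textbf{Theorem \ref{T:free}}). This criterion involves neither signs nor unknown gains.
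\item[ii)] The main result (\textbf{Theorem \ref{T:main}}) characterizes stabilizing solutions with the leader-follower signs in two ways. One uses jointly stabilizing linear feedback laws. The other uses stabilizability and a well-posed pair of arbitrary nonanticipative strategies, the leader's being delayed. The result contains \cite[Theorem 3.15]{AD} and supplies its infinite-horizon counterpart. For deterministic coefficients on a finite horizon, stabilizability and well-posedness are automatic (\textbf{Corollary \ref{C:finite}}). \textbf{Theorem \ref{T:saddle}} extends \cite[Theorem 3.17]{AD} in the same way.
\item[iii)] Two examples explain the form of the conditions. With random coefficients, the equations can be solvable although no bounded feedback of the leader makes the cost convex. On an infinite horizon, the two laws must stabilize together, and stabilization by each law separately is neither sufficient nor necessary.
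\end{itemize}

Several ideas are borrowed. The link between uniform invertibility and causal factorization is classical in deterministic theory \cite{GK,HI}. Reading the gain off the flow of extremals is the method of \cite{Tang,SXY}, and that flow is inverted between successive Poisson jumps in \cite{DWXZ}. The notions of strategy follow \cite{EK,BCR}. Inequality \eqref{link} is a graph separation argument in the spirit of \cite{Zames,MR}.

The step that replaces convexity and comparison is Lemma \ref{L:avg}. It bounds the number of times a matrix flow must be restarted in order to stay invertible. It is a matrix relative of the scalar fact that a reverse H\"older inequality forces a BMO bound \cite{Kaz,CKS}; see \cite{Jack} for the opposite implication in the matrix case.

Section 2 describes the game. Section 3 contains the solvability theorems and the examples, and Section 4 concludes. Three auxiliary lemmas are proved in the Appendix.

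\medskip
\noindent\textbf{Notations.} $|\cdot|$ is the Euclidean or Frobenius norm, $x_-(t)=x(t-)$, and $\E_\tau$ is conditional expectation at time $\tau$. $L^2$ is the space of predictable processes with $\|z\|^2=\E\int_0^T|z|^2dt<\infty$, and $\|z\|_\sigma=\|z1_{[0,\sigma]}\|$. Relations between integrands hold $dt\otimes d\mathbb P$-a.e. If $T=\infty$, intervals are open at $T$. All stopping times are bounded and take values in $[0,T]$. The constant $c$ may change from line to line.

\section{The game}

Let $T\in(0,\infty]$. We work on a product probability space $\Omega^0\times\Omega^1$. The first factor, the environment, carries any filtration $\bG=(\mathcal G_t)$ satisfying the usual conditions. The second is the Wiener space of an $r$-dimensional Brownian motion $w$, $r\ge1$. The completed product filtration $\bF=(\mathcal F_t)$ is right-continuous by independence.

For a state or a control $z$, let $\hat z$ be its integral over $\Omega^1$, that is, its mean given the environment. Put $\check z=z-\hat z$. On coefficients and gains, a hat only marks the object that acts on $\hat z$.

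Set $N_0(t)=t$ and $N_j=w_j$ for $1\le j\le r$. The state equation is
\begin{equation}\label{state}
dx=\sum_{j=0}^d\big(C_jz+\bar C_j\hat z\big)dN_j,\qquad x(s)=\xi\in L^2(\mathcal F_s;\mathbb R^n),\qquad z=\begin{pmatrix}x_-\\u\end{pmatrix},\quad u=\begin{pmatrix}u_1\\u_2\end{pmatrix},
\end{equation}
where $u_k$ is $\bF$-predictable with values in $\mathbb R^{m_k}$. A \emph{trajectory} from $(s,\xi)$ is a solution with $\|z\|<\infty$, extended by zero before $s$. We write $\cU_s$ for the space of trajectories from $(s,0)$. For trajectories $z,h$ with states $x,y$, put
\[
b(z,h)=\E\Big[\ip{Gx(T)}{y(T)}+\ip{\bar G\hat x(T)}{\hat y(T)}+\int_s^T\big(\ip{Qz}{h}+\ip{\bar Q\hat z}{\hat h}\big)dt\Big],\qquad \cJ(z)=b(z,z).
\]
Player 1, the leader, maximizes $\cJ$. Player 2, the follower, minimizes it. We always assume:

\begin{itemize}
\item[\textbf{(H)}] $N_{r+1},\dots,N_d$ are c\`adl\`ag, locally square integrable $\bG$-martingales with $d\langle N_j\rangle\le c\,dt$. The matrices $C_j,\bar C_j,Q,\bar Q$ are bounded and $\bG$-predictable. The matrices $G,\bar G$ are bounded and $\mathcal G_T$-measurable if $T<\infty$, and terminal terms are absent if $T=\infty$. The weights $Q,\bar Q,G,\bar G$ are symmetric.
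\end{itemize}

A Poisson term $\int C(t,e)z(t)\,\tilde\mu(dt,de)$ with bounded variance rate is covered: take the entries of $\int\!\!\int C\,d\tilde\mu$ among the $N_j$. Common regime switching, Markovian or not, is covered as well. By Lemma \ref{L:est}, $\cU_s$ is a closed subspace of $L^2$ and $b$ is bounded on it.

Put $\hat C_j=C_j+\bar C_j$, $\hat Q=Q+\bar Q$ and $\hat G=G+\bar G$. Equation \eqref{state} splits into
\begin{equation}\label{split}
d\hat x=\hat C_0\hat z\,dt+\sum_{j>r}\hat C_j\hat z\,dN_j,\qquad
d\check x=\sum_{j=0}^dC_j\check z\,dN_j+\sum_{j=1}^r\hat C_j\hat z\,dw_j .
\end{equation}
We call a system \emph{ordinary} if it has no mean-field terms. Two ordinary systems will be used. The system $\Sigma$ is $dx=\sum_{j=0}^dC_jz\,dN_j$ in the filtration $\bF$, with weights $(Q,G)$. The system $\hat\Sigma$ is the first equation of \eqref{split} in the filtration $\bG$.

Consider an ordinary system with data $(C_j,Q,G)$. Let $X$ be a bounded symmetric $n\times n$ semimartingale. Write $X=X(0)+\mathsf A+\mathsf M$, where $\mathsf A$ is predictable of finite variation and $\mathsf M$ is a local martingale. For $j,k\ge1$, define predictable processes $\Lambda_j$ and $X_{jk}$ by
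\[
\Lambda_j\,dt=d\langle\mathsf M,N_j\rangle,\qquad X_{jk}\,dt=\text{the compensator of }X\,d[N_j,N_k].
\]
They exist by the Kunita--Watanabe inequality, and $X_{jk}$ is bounded. With $\mathsf E=(I_n\ \ 0)$ and $\Gamma=X_-C_0+\sum_{j\ge1}\Lambda_jC_j$, set
\[
\cH=\begin{pmatrix}\cM&\cL\\ \cL^\top&\cR\end{pmatrix}=Q+\mathsf E^\top\Gamma+\Gamma^\top\mathsf E+\sum_{j,k\ge1}C_j^\top X_{jk}C_k .
\]
The blocks correspond to $(x,u)$, and $\cR$ is bounded. It\^o's formula gives
\begin{equation}\label{ito}
d\ip{Xx}{y}+\ip{Qz}{h}dt=x_-^\top\,d\mathsf A\,y_-+\ip{\cH z}{h}dt+d(\text{local martingale}).
\end{equation}
The triple jump term is accounted for by the use of $X$, rather than $X_-$, in $X_{jk}$. The Riccati equation of the system is
\begin{equation}\label{ric}
-d\mathsf A=\big(\cM-\cL\cR^{-1}\cL^\top\big)dt,\qquad X(T)=G\ \text{ if }T<\infty .
\end{equation}
In terms of the gain $F=-\cR^{-1}\cL^\top$, it reads
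\begin{equation}\label{fact}
\cL=-F^\top\cR,\qquad d\mathsf A=(F^\top\cR F-\cM)\,dt .
\end{equation}

The \emph{coupled Riccati equations} concern a pair $(X,\hat X)$ of bounded $\bG$-semimartingales. The process $X$ solves \eqref{ric} for $\Sigma$. The process $\hat X$ solves \eqref{ric} for $\hat\Sigma$ with the weights
\begin{equation}\label{hatQ}
\Big(\hat Q+\sum_{j=1}^r\hat C_j^\top X_-\hat C_j,\ \hat G\Big).
\end{equation}
We write $\hat\cR$, $\hat F$ and $\hat b$ for the objects attached to this second problem. Since $X$ is independent of $w$, we have $\Lambda_j=0$ and $X_{jk}=\delta_{jk}X_-$ for $1\le j\le r$. If $\bG$ is trivial and $C_j=(A_j\ \ B_j)$, these are exactly the two differential equations of \cite{AD}.

\begin{definition}\label{D:stab}
A predictable gain $F$ \emph{stabilizes} an ordinary system if there is a constant $c$ such that, for all $s\in[0,T)$:
\begin{itemize}
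\item[a)] $\E_s\int_s^{(s+1)\wedge T}|F|^2dt\le c$;
\item[b)] for all square integrable $\xi$ and $v$, the solution from $(s,\xi)$ with $u=Fx_-+v$ satisfies $\|z\|^2\le c(\E|\xi|^2+\|v\|^2)$.
\end{itemize}
A bounded solution of \eqref{ric} is \emph{stabilizing} if $\cR^{-1}$ is bounded and its gain stabilizes the system. A solution $(X,\hat X)$ of the coupled equations is stabilizing if both components are. A pair $(F,\hat F)$ of $\bG$-predictable gains is stabilizing if $F$ stabilizes $\Sigma$ and $\hat F$ stabilizes $\hat\Sigma$.
\end{definition}

If $T<\infty$, every bounded gain is stabilizing. Partition $\cR$ according to $(u_1,u_2)$ and put $\cR^\sharp=\cR_{11}-\cR_{12}\cR_{22}^{-1}\cR_{21}$, and likewise with hats. The leader-follower sign conditions are, for some $\nu>0$,
\begin{equation}\label{sign}
\cR_{22}\ge\nu I,\qquad\hat\cR_{22}\ge\nu I,\qquad\cR^\sharp\le-\nu I,\qquad\hat\cR^\sharp\le-\nu I .
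\end{equation}

For given gains, write $Vz=u-Fx_-$ and $\bV z=u-F\check x_--\hat F\hat x_-$. By Lemma \ref{L:lift}, a stabilizing pair makes $\bV:\cU_s\to L^2(s,T)$ an isomorphism, with bounds independent of $s$. We also write
\[
\mathbf R[v,v']=\ip{\cR\check v}{\check v'}+\ip{\hat\cR\hat v}{\hat v'},\qquad \mathbf R[v]=\mathbf R[v,v].
\]

\begin{lem}\label{L:rep}
Let $z,h$ be trajectories from $(s,\xi)$ and $(s,\zeta)$.
\begin{itemize}
\item[a)] For an ordinary system, suppose that $X$ is bounded and has the terminal value in \eqref{ric}, that \eqref{fact} holds, and that $F$ satisfies Definition \ref{D:stab} a). Then
\begin{equation}\label{rep0}
b(z,h)=\E\ip{X(s)\xi}{\zeta}+\E\int_s^T\ip{\cR Vz}{Vh}dt .
\end{equation}
\item[b)] For the system \eqref{state}, suppose that $X$ is a $\bG$-adapted stabilizing solution for $\Sigma$. Then
\begin{equation}\label{rep1}
b(z,h)=\E\ip{X(s)\check\xi}{\check\zeta}+\E\int_s^T\ip{\cR V\check z}{V\check h}dt+\hat b(\hat z,\hat h).
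\end{equation}
If $(X,\hat X)$ is a stabilizing solution of the coupled equations, then
\begin{equation}\label{rep2}
b(z,h)=\E\big[\ip{X(s)\check\xi}{\check\zeta}+\ip{\hat X(s)\hat\xi}{\hat\zeta}\big]+\E\int_s^T\mathbf R[\bV z,\bV h]\,dt .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{fact}, the finite variation part on the right of \eqref{ito} is $\ip{\cR Vz}{Vh}dt$. By Lemma \ref{L:est}, $Vz,Vh\in L^2$, the states have square integrable suprema, and they tend to zero if $T=\infty$. The local martingale is therefore dominated by an integrable variable, and \eqref{rep0} follows.

For b), repeat the computation with $\ip{X\check x}{\check y}$. The last sum in \eqref{split} adds the drift
\[
\sum_{j=1}^r\big(\ip{X\hat C_j\hat z}{\hat C_j\hat h}+\ip{XC_j\check z}{\hat C_j\hat h}+\ip{X\hat C_j\hat z}{C_j\check h}\big).
\]
The last two terms integrate to zero over $\Omega^1$, and the first gives the correction in \eqref{hatQ}. This proves \eqref{rep1}. Applying a) to $\hat b$ gives \eqref{rep2}.
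\end{proof}

Consider linear laws for the two players:
\begin{align}
u_1&=\Phi\check x_-+\hat\Phi\hat x_-,\label{law1}\\
u_2&=K\check x_-+\hat K\hat x_-+W\check u_1+\hat W\hat u_1 .\label{law2}
\end{align}
A solution satisfying \eqref{sign} singles out the gains
\begin{equation}\label{gains}
\Phi=F_1,\qquad W=-\cR_{22}^{-1}\cR_{21},\qquad K=F_2-WF_1,
\end{equation}
and their analogues with hats. Here $F_1,F_2$ are the row blocks of $F$. These laws form an equilibrium in the following sense.

\begin{thm}\label{T:game}
Let $(X,\hat X)$ be a stabilizing solution satisfying \eqref{sign}, and use the gains \eqref{gains}. Put $\mathcal V=\E[\ip{X(s)\check\xi}{\check\xi}+\ip{\hat X(s)\hat\xi}{\hat\xi}]$. Trajectories from $(s,\xi)$ that obey \eqref{law1} have cost at least $\mathcal V$, and those that obey \eqref{law2} have cost at most $\mathcal V$. Exactly one trajectory obeys both laws.
\end{thm}

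\begin{proof}
Let $v=\bV z$. The law \eqref{law1} means $v_1=0$. The law \eqref{law2} means $v_2=W\check v_1+\hat W\hat v_1$. In these two cases, \eqref{rep2} shows that $\cJ(z)-\mathcal V$ equals, respectively,
\begin{equation}\label{two}
\E\int_s^T\big(\ip{\cR_{22}\check v_2}{\check v_2}+\ip{\hat\cR_{22}\hat v_2}{\hat v_2}\big)dt
\quad\text{and}\quad
\E\int_s^T\big(\ip{\cR^\sharp\check v_1}{\check v_1}+\ip{\hat\cR^\sharp\hat v_1}{\hat v_1}\big)dt .
\end{equation}
Both laws hold exactly when $v=0$, and then Lemma \ref{L:lift} applies.
\end{proof}

\section{The Riccati equations}

\subsection{Preliminary results: solvability without sign conditions}

The following conditions make sense both for \eqref{state} and for an ordinary system.
\begin{itemize}
\item[\textbf{(S)}] \emph{Stabilizability.} There is $c$ such that from every $(s,\xi)$, $s\in[0,T)$, there is a trajectory with $\|z\|^2\le c\,\E|\xi|^2$.
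\item[\textbf{(N)}] \emph{Uniform nondegeneracy.} There is $\delta>0$ such that, for all $s\in[0,T)$ and $e\in\cU_s$,
\[
\sup\{b(e,h):h\in\cU_s,\ \|h\|\le1\}\ge\delta\|e\| .
\]
\end{itemize}
If $T<\infty$, (S) always holds, with $u=0$.

\begin{prop}\label{P:ord}
Consider an ordinary system in any filtration satisfying the usual conditions, with bounded data and noise as in (H). Equation \eqref{ric} has a stabilizing solution if and only if (S) and (N) hold. This solution is unique. For existence, it is enough to assume (S) and (N) for $s>0$.
\end{prop}

\begin{proof}
Suppose that a stabilizing solution exists. Then (S) holds, and $V:\cU_s\to L^2(s,T)$ is an isomorphism, uniformly in $s$. Choosing $Vh=\cR^{-1}Ve$ in \eqref{rep0} gives (N).

Call a trajectory from $(s,\xi)$ an \emph{extremal} if it is $b$-orthogonal to $\cU_s$. By (N) there is at most one. By \eqref{rep0}, the trajectory with $Vz=0$ is an extremal and has cost $\E\ip{X(s)\xi}{\xi}$. This determines $X$.

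Now assume (S) and (N) for $s>0$.

\smallskip
\emph{Step 1: passage to stopping times.} Suppose first that $\tau$ takes countably many values, all positive. A trajectory starting at time $s$ can be multiplied by $1_{\{\tau=s\}}$, and both the squared norm and $b$ are additive over these events. Thus (S) and (N) hold at $\tau$ with the same constants.

For general $\tau$, put $\tau^k=T\wedge2^{-k}(\lfloor2^k\tau\rfloor+1)$. To get (S) at $\tau$, use $u=0$ until $\tau^0$ and then (S) at $\tau^0$. For $e\in\cU_\tau$, let $e_k$ equal $e$ until $\tau^k$ and be continued by (S). By \eqref{e1},
\[
\|e_k\|^2\le c\,\E\int_\tau^{\tau^k}|e|^2dt\to0 .
\]
Since $e-e_k\in\cU_{\tau^k}\subset\cU_\tau$, condition (N) holds at $\tau$.

\smallskip
\emph{Step 2: the flow of extremals.} By (N), the self-adjoint operator representing $b$ on $\cU_\tau$ has an inverse of norm at most $1/\delta$. Correcting the trajectory given by (S), we obtain a unique extremal from each $(\tau,\xi)$, and it satisfies $\|z\|^2\le c\,\E|\xi|^2$.

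Multiplication by a bounded scalar known at time $\tau$ preserves extremals. The extremal from $(\tau,\xi)$ is therefore $Z^\tau\xi$, where the columns of
\[
Z^\tau=\begin{pmatrix}\Psi^\tau_-\\U^\tau\end{pmatrix},\qquad\Psi^\tau(\tau)=I,
\]
are the extremals from the basis vectors. For the same reason, $Z^\tau=Z^\sigma$ on $\{\tau=\sigma\}$, and
\begin{equation}\label{Zbound}
\E_\tau\int_\tau^T|Z^\tau|^2dt\le c_0
\end{equation}
with $c_0$ independent of $\tau$. The tail of an extremal is an extremal. Hence
\begin{equation}\label{flow}
Z^\tau=Z^\sigma\Psi^\tau(\sigma)\quad\text{and}\quad\Psi^\tau=\Psi^\sigma\Psi^\tau(\sigma)\qquad\text{after }\sigma,\text{ on }\{\tau\le\sigma\}.
\end{equation}
Define the uniformly bounded symmetric matrices
\begin{equation}\label{Xdef}
X_\tau=\E_\tau\Big[\Psi^\tau(T)^\top G\Psi^\tau(T)+\int_\tau^T(Z^\tau)^\top QZ^\tau dt\Big].
\end{equation}
Let $h$ be a trajectory starting at $\tau$, with state $y$, and let $\sigma\ge\tau$. The part of $h-Z^\sigma y(\sigma)$ after $\sigma$ belongs to $\cU_\sigma$. Extremality and \eqref{flow} thus give
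\begin{equation}\label{mart}
\Psi^\tau(\sigma)^\top X_\sigma y(\sigma)+\int_\tau^\sigma(Z^\tau)^\top Qh\,dt
=\E_\sigma\Big[\Psi^\tau(T)^\top Gy(T)+\int_\tau^T(Z^\tau)^\top Qh\,dt\Big].
\end{equation}

\smallskip
\emph{Step 3: counting restarts.} Fix a deterministic window $[s,\theta]\subset[0,T]$ of length at most $\ell$. Starting from a stopping time $\tau_0$ in this window, put
\[
\tau_{k+1}=\theta\wedge\inf\{t>\tau_k:|\Psi^{\tau_k}(t)-I|\ge1/2\},\qquad Y_{i,k}=\Psi^{\tau_i}(\tau_k)\quad(i\le k).
\]
By \eqref{flow}, $Y_{i,k+1}=Y_{k,k+1}Y_{i,k}$. The state equation gives $Y_{i,k}=I+D_{i,k}+M_{i,k}$, where $D_{i,k}$ is the $dt$ integral and $(M_{i,k})_{k\ge i}$ is a martingale starting at zero. By \eqref{Zbound},
\[
\E_{\tau_0}|M_{i,k}|^2\le c_1,\qquad\E_{\tau_0}|D_{i,k}|^2\le c_1\ell ,
\]
with $c_1$ independent of the window and of $\tau_0$.

Take $\gamma$ and $k_*$ from Lemma \ref{L:avg}, and fix $\ell=\gamma/c_1$. On $\{\tau_{k_*}<\theta\}$, right-continuity gives $|Y_{k,k+1}-I|\ge1/2$ for every $k<k_*$. Apply the lemma conditionally on an arbitrary event of positive probability known at $\tau_0$. This yields $\E_{\tau_0}1_{\{\tau_{k_*}<\theta\}}\le1/2$. Repeating the argument from $\tau_{k_*},\tau_{2k_*},\dots$, we obtain
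\begin{equation}\label{count}
\E_{\tau_0}\#\{k:\tau_k<\theta\}\le2k_* .
\end{equation}

\smallskip
\emph{Step 4: construction of $F$ and $X$.} Cut $[0,T]$ into consecutive windows of length $\ell$, the last one possibly shorter. Run Step 3 from the left end of each window. This divides $(0,T]$ into stochastic intervals $(\tau,\tau']$, which we call slices. By \eqref{count}, almost surely only finitely many nonempty slices meet a bounded interval.

On a slice, $|\Psi^\tau_--I|\le1/2$, and we define $F=U^\tau(\Psi^\tau_-)^{-1}$. Every extremal obeys $u=Fx_-$. Indeed, on the part of the slice after $\sigma$, formula \eqref{flow} gives $Z^\sigma=Z^\tau\Psi^\sigma(\tau)$ if $\sigma\le\tau$, and $Z^\sigma=Z^\tau\Psi^\tau(\sigma)^{-1}$ if $\tau<\sigma<\tau'$.

Now run Step 3 in an arbitrary window, with $\tau_0=s$. On $(\tau_k,\tau_{k+1}]$ we have $|F|\le2|Z^{\tau_k}|$. So \eqref{Zbound} and \eqref{count} give $\E_s\int_s^\theta|F|^2dt\le8k_*c_0$. This proves Definition \ref{D:stab} a).

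For a slice $(\tau,\tau']$, let $P^\tau$ be the c\`adl\`ag martingale closed by the variable in brackets in \eqref{Xdef}. On $[\tau,\tau')$ put
\[
X(t)=\Psi^\tau(t)^{-\top}\Big(P^\tau(t)-\int_\tau^t(Z^\tau)^\top QZ^\tau dt'\Big)\Psi^\tau(t)^{-1},
\]
and put $X(T)=G$ if $T<\infty$. Formula \eqref{mart}, applied to the columns of $Z^\tau$, shows that $X(\sigma)=X_\sigma$ for every $\sigma$. In particular, $X$ is bounded.

By It\^o's formula, each $X1_{[\tau,\tau')}$ is a semimartingale. The slices are locally finite, and a process that agrees with a semimartingale strictly before each of a sequence of times increasing to infinity is a semimartingale \cite[Theorem II.6]{Protter}. Hence $X$ is a semimartingale.

\smallskip
\emph{Step 5: the equation.} Let $\tau\le\sigma$ be such that $\int_\tau^\sigma|F|^2dt$ is bounded, and let $v\in L^2$ be supported in $(\tau,\sigma]$. Solve the equation with $u=Fx_-+v$ from $(\tau,0)$ up to $\sigma$, using Lemma \ref{L:est} c), and continue with the extremal. This produces $h\in\cU_\tau$ with $Vh=v$. In particular, $V\cU_\tau$ is dense in $L^2(\tau,T)$.

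Compare \eqref{mart} with \eqref{ito}. A predictable local martingale of finite variation is constant. After cancelling $(\Psi^\tau_-)^\top$, we find that on a slice $(\tau,\tau']$
\[
d\mathsf A\,y_-+(I\ \ F^\top)\,\cH h\,dt=0
\]
for every trajectory $h$ starting at $\tau$. Taking for $h$ the columns of $Z^\tau$ gives
\[
d\mathsf A=-(I\ \ F^\top)\,\cH\,(I\ \ F^\top)^\top dt .
\]
Substituting this back leaves $(\cL+F^\top\cR)Vh=0$. By the preceding paragraph, $\cL+F^\top\cR=0$. Hence \eqref{fact} holds, and so does \eqref{rep0}.

Since $V$ is bounded, (N) and \eqref{rep0} give
\[
\delta\|e\|\le c\|\cR Ve\|\le c'\|Ve\|,\qquad e\in\cU_s .
\]
Thus $V:\cU_s\to L^2(s,T)$ has closed dense range. It is therefore an isomorphism, uniformly in $s$. Adding the extremal from $(s,\xi)$ gives Definition \ref{D:stab} b). The same inequality now yields $\|v\|\le c\|\cR v\|$ for all $v\in L^2$, so $\cR^{-1}$ exists and is bounded. Then \eqref{fact} is \eqref{ric}.
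\end{proof}

\begin{thm}\label{T:free}
Assume (H) and let $T\in(0,\infty]$. The coupled Riccati equations have a stabilizing solution if and only if the mean-field problem satisfies (S) and (N). This solution is unique.
\end{thm}

\begin{proof}
Uniqueness follows from Proposition \ref{P:ord}, applied first to $X$ and then to $\hat X$. If a stabilizing solution exists, Lemma \ref{L:lift} gives (S). For (N), put $v=\bV e$ and choose $\bV h=\cR^{-1}\check v+\hat\cR^{-1}\hat v$ in \eqref{rep2}.

Conversely, assume (S) and (N). We first transfer them to $\Sigma$, whose form we denote by $b_\Sigma$. Fix $s\in(0,T)$. Let $\Pi$ denote integration over the path $w|_{[0,s]}$, with the environment and the later increments of $w$ held fixed. It commutes with the coefficients and with stochastic integration after $s$. Call an object \emph{free} if $\Pi$ leaves it unchanged.

Let $(\varphi_i)$ be an orthonormal basis of the square integrable functions of $w|_{[0,s]}$. Every trajectory $e$ of $\Sigma$ starting at $s$ equals $\sum_i\varphi_i\Pi(\varphi_ie)$, and each $\Pi(\varphi_ie)$ is a free trajectory. Initial states expand in the same way. Squared norms and $b_\Sigma$ are additive over this expansion. It is therefore enough to check (S) and (N) for free data.

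Put $\varepsilon=\operatorname{sign}w_1(s)$. If $e$ is a free trajectory of $\Sigma$, then $\varepsilon e$ has zero mean over $\Omega^1$ and is a trajectory of \eqref{state}. If $h$ is a trajectory of \eqref{state} from $(s,\zeta)$, then $h'=\Pi(\varepsilon h)$ is a free trajectory of $\Sigma$ from $(s,\Pi(\varepsilon\zeta))$, because $\Pi(\varepsilon\hat h)=0$. Moreover,
\[
\|h'\|\le\|h\|,\qquad b(\varepsilon e,h)=b_\Sigma(e,h').
\]
This transfers (N). Taking $\zeta=\varepsilon\xi$ with $\xi$ free transfers (S).

Proposition \ref{P:ord} now gives a stabilizing solution $X$ for $\Sigma$ in the filtration $\bF$. The columns of $\Pi Z^s$ are again extremals, so $Z^s$ is free. By \eqref{Xdef}, $X(s)$ is $\mathcal G_s$-measurable. A semimartingale adapted to a smaller filtration is a semimartingale in that filtration \cite[Theorem II.4]{Protter}, so $X$ is a $\bG$-semimartingale. Since $\bG$-martingales are $\bF$-martingales, its decomposition is the same in both filtrations. In particular, $F$ and $\cR$ are $\bG$-predictable.

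It remains to treat $\hat\Sigma$ with the weights \eqref{hatQ}. Condition (S) follows by integrating over $\Omega^1$. By Lemma \ref{L:lift}, a trajectory $\hat e$ of $\hat\Sigma$ from $(s,0)$ is the mean of some $e\in\cU_s$ with $V\check e=0$. By \eqref{rep1}, $b(e,h)=\hat b(\hat e,\hat h)$ for all $h\in\cU_s$. Since $\|e\|\ge\|\hat e\|$ and $\|\hat h\|\le\|h\|$, (N) holds for $\hat\Sigma$. Proposition \ref{P:ord}, in the filtration $\bG$, gives $\hat X$.
\end{proof}

\subsection{Necessary and sufficient conditions under the sign constraints \eqref{sign}}

In this subsection, stopping times are those of $\bG$. A \emph{grid} is a sequence of stopping times $0=S_0\le S_1\le\cdots$ such that, almost surely, every finite $t\le T$ satisfies $t\le S_k$ for some $k$. A predictable process $u$ is in $L^2_{\rm loc}$ if $\|u\|_{S_k}<\infty$ for all $k$ along some grid.

\begin{definition}
A \emph{strategy} of a player is a map from the opponent's controls in $L^2_{\rm loc}$ to the player's own controls in $L^2_{\rm loc}$ with the following property. For every stopping time $\sigma$, inputs that agree on $[0,\sigma]$ have outputs that agree on $[0,\sigma]$. The strategy is \emph{delayed} if, for some grid, inputs that agree on $[0,S_k]$ have outputs that agree on $[0,S_{k+1}]$.

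A \emph{play} of a strategy is a solution of \eqref{state} from $(0,0)$ in which the player uses that strategy. It is \emph{admissible} if it belongs to $\cU_0$.
\end{definition}

A strategy need not be linear, continuous or of feedback form. For a strategy $\alpha$ of Player 2, a strategy $\beta$ of Player 1 and $\delta>0$, we introduce three conditions.
\begin{itemize}
\item[\textbf{C0)}] Every $e\in\cU_0$ can be written as $z^+-z^-$, where $z^+$ is an admissible play of $\beta$ and $z^-$ is an admissible play of $\alpha$.
\item[\textbf{C1)}] $\cJ(z)\le-\delta\|z\|^2$ for every admissible play of $\alpha$.
\item[\textbf{C2)}] $\cJ(z)\ge\delta\|z\|^2$ for every admissible play of $\beta$.
\end{itemize}
Condition C0 does not involve the cost. If $(e_1,e_2)$ is the control of $e$, it says that the perturbed loop
\begin{equation}\label{loop}
u_1=\beta(u_2)-e_1,\qquad u_2=\alpha(u_1)+e_2
\end{equation}
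has a solution for which the plays with controls $(\beta(u_2),u_2)$ and $(u_1,\alpha(u_1))$ are admissible. This is what we mean by a well-posed pair.

\begin{lem}\label{L:causal}
Let $\beta$ be delayed. Let $z^+,h^+$ be plays of $\beta$ and let $z^-,h^-$ be plays of $\alpha$. If $z^+-z^-=h^+-h^-$ on $[0,\sigma]$, then $z^\pm=h^\pm$ on $[0,\sigma]$.
\end{lem}

\begin{proof}
Suppose the conclusion holds on $[0,S_k\wedge\sigma]$, as it does for $k=0$. Let $u_2,u_2'$ be the controls of Player 2 in $z^+,h^+$. Let $u_2''$ equal $u_2$ on $[0,\sigma]$ and $u_2'$ afterwards. Then $u_2''=u_2'$ on $[0,S_k]$, and so
\[
\beta(u_2)=\beta(u_2'')=\beta(u_2')\quad\text{on }[0,S_{k+1}\wedge\sigma].
\]
On this interval the controls of Player 1 agree in $z^+,h^+$, hence also in $z^-,h^-$. Since $\alpha$ is a strategy, the controls of Player 2 agree in $z^-,h^-$, hence also in $z^+,h^+$. Induction on $k$ completes the proof.
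\end{proof}

We can now prove the main result.

\begin{thm}\label{T:main}
Assume (H) and let $T\in(0,\infty]$. The following are equivalent.
\begin{itemize}
\item[i)] The coupled Riccati equations have a stabilizing solution satisfying \eqref{sign}.
\item[ii)] There are $\bG$-predictable gains in \eqref{law1}--\eqref{law2}, with $W,\hat W$ bounded, and $\delta>0$ such that the pair
\begin{equation}\label{joint}
\begin{pmatrix}\Phi\\K+W\Phi\end{pmatrix},\qquad\begin{pmatrix}\hat\Phi\\\hat K+\hat W\hat\Phi\end{pmatrix}
\end{equation}
is stabilizing, $\cJ(z)\le-\delta\|z\|^2$ for all $z\in\cU_0$ obeying \eqref{law2}, and $\cJ(z)\ge\delta\|z\|^2$ for all $z\in\cU_0$ obeying \eqref{law1}.
\item[iii)] Condition (S) holds, and there are a strategy $\alpha$ of Player 2, a delayed strategy $\beta$ of Player 1 and $\delta>0$ satisfying C0, C1 and C2.
\end{itemize}
If iii) holds with a given $\delta$, then \eqref{sign} holds with $\nu=\delta$.
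\end{thm}

\begin{proof}
i)$\Rightarrow$ii). Take the gains \eqref{gains}, for which \eqref{joint} is $(F,\hat F)$. The two inequalities follow from \eqref{two}, because $W,\hat W$ are bounded and $\|z\|\le c\|\bV z\|$ on $\cU_0$.

\medskip
ii)$\Rightarrow$iii). Lemma \ref{L:lift} gives (S). Let $\bD z$ have two components: the left side minus the right side in \eqref{law1}, and the same in \eqref{law2}. If $v=\bV z$ is formed with the pair \eqref{joint}, then
\[
\bD z=(v_1,\ v_2-W\check v_1-\hat W\hat v_1).
\]
Hence $\bD:\cU_0\to L^2$ is an isomorphism.

For $\eta\in(0,1]$, let $S_k$ be the first time at which $\int_0^t(1+|\Phi|^2+|\hat\Phi|^2)dt'$ reaches $k\eta$, or $T$ if there is no such time. Replace \eqref{law1} by the sampled law
\begin{equation}\label{sample}
u_1(t)=\Phi(t)\check x(S_k)+\hat\Phi(t)\hat x(S_k),\qquad S_k<t\le S_{k+1},
\end{equation}
and let $\bD_\eta$ be the corresponding operator. By \eqref{e1},
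\[
\|(\bD-\bD_\eta)z\|^2\le2\eta\sum_k\E\Big[\sup_{[S_k,S_{k+1}]}|\check x-\check x(S_k)|^2+\sup_{[S_k,S_{k+1}]}|\hat x-\hat x(S_k)|^2\Big]\le c\eta\|z\|^2 .
\]
So $\bD_\eta$ is an isomorphism for small $\eta$.

By Lemma \ref{L:est} c), the law \eqref{law2} defines a strategy $\alpha$, and \eqref{sample} defines a delayed strategy $\beta$. Their admissible plays are the kernels of the second and of the first component of $\bD_\eta$, respectively. These kernels are complementary, which gives C0. Condition C1 holds by assumption.

If $z$ is an admissible play of $\beta$, the first component of $\bD z$ has norm at most $c\sqrt\eta\|z\|$. Thus $z$ lies within $c\sqrt\eta\|z\|$ of an element of $\cU_0$ obeying \eqref{law1}. It follows that $\cJ(z)\ge(\delta-c\sqrt\eta)\|z\|^2$. For small $\eta$, iii) holds with $\delta/2$.

\medskip
iii)$\Rightarrow$i). \emph{Step 1: existence.} Apply C0 to $e=0$. Then $z^+=z^-$, and C1 and C2 force this trajectory to vanish. Hence $\alpha(0)=0$ and $\beta(0)=0$.

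Now let $0\ne e\in\cU_s$ and write $e=z^+-z^-$ as in C0. Lemma \ref{L:causal}, with $h^\pm=0$, shows that $z^\pm\in\cU_s$. The parallelogram identity, C1 and C2 give
\begin{equation}\label{link}
\delta\|e\|\,\|z^++z^-\|\le\delta\big(\|z^+\|^2+\|z^-\|^2\big)\le\cJ(z^+)-\cJ(z^-)=b(e,z^++z^-).
\end{equation}
The second expression is positive, so $z^++z^-\ne0$. This proves (N). By Theorem \ref{T:free}, a stabilizing solution $(X,\hat X)$ exists. From now on, $\bV$ is formed with its gains.

\smallskip
\emph{Step 2: C1 and C2 survive truncation.} For a play $z$ with $\|z\|_\sigma<\infty$, put $\cJ_\sigma(z)=\E\int_0^\sigma\mathbf R[\bV z]\,dt$. We claim that
\begin{equation}\label{trunc}
\cJ_\sigma(z)\ge\delta\|z\|_\sigma^2\ \text{ for plays of }\beta,\qquad
\cJ_\sigma(z)\le-\delta\|z\|_\sigma^2\ \text{ for plays of }\alpha .
\end{equation}
By Lemma \ref{L:est} b), $1_{[0,\sigma]}\bV z\in L^2$. Let $e=\bV^{-1}(1_{[0,\sigma]}\bV z)\in\cU_0$. Then $e=z$ on $[0,\sigma]$, and $\cJ(e)=\cJ_\sigma(z)$ by \eqref{rep2}. By the same formula, $e$ is $b$-orthogonal to every element of $\cU_0$ that vanishes on $[0,\sigma]$.

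If $z$ is a play of $\beta$, write $e=z^+-z^-$. Lemma \ref{L:causal} gives $z^+=z$ and $z^-=0$ on $[0,\sigma]$. Therefore
\[
\cJ(e)=\cJ(z^+)-\cJ(z^-)\ge\delta\|z^+\|^2\ge\delta\|z\|_\sigma^2 .
\]
If $z$ is a play of $\alpha$, write $-e=z^+-z^-$. Now $z^+=0$ and $z^-=z$ on $[0,\sigma]$, so $\cJ(e)=\cJ(z^-)-\cJ(z^+)\le-\delta\|z\|_\sigma^2$.

\smallskip
\emph{Step 3: the signs.} Let $(S_k)$ be the grid of $\beta$, and let $\eta>0$ be small. We can cover $(0,T]$ by countably many stochastic intervals $(\rho,\sigma]$ such that
\[
S_k\le\rho\le\sigma\le S_{k+1}\ \text{ for some }k,\qquad\int_\rho^\sigma(1+|F|^2+|\hat F|^2)dt\le\eta .
\]
Fix one of them. Suppose that $u$ vanishes on $[0,\rho]$ and $\|u\|_\sigma<\infty$. By Lemma \ref{L:est}, the solution from $(0,0)$ satisfies $\|z\|_\sigma\le c\|u\|_\sigma$ and $\|\bV z-u\|_\sigma\le c\sqrt\eta\|u\|_\sigma$. Consequently
\begin{equation}\label{local}
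\Big|\cJ_\sigma(z)-\E\int_\rho^\sigma\mathbf R[u]\,dt\Big|\le c\sqrt\eta\,\|u\|_\sigma^2,
\end{equation}
with $c$ independent of $\eta$ and of the interval.

We use test controls $a1_B$ and $\operatorname{sign}(w_1(t))\,a1_B$, where $a$ is a constant vector and $B\subset(\rho,\sigma]$ is $\bG$-predictable. The first kind equals its mean, and the second has mean zero.

Let $u_2$ be a test control. Since $\beta$ is delayed, $\beta(u_2)=\beta(0)=0$ on $[0,\sigma]$. By \eqref{trunc} and \eqref{local}, both $\hat\cR_{22}$ and $\cR_{22}$ are at least $(\delta-c\sqrt\eta)I$ on $(\rho,\sigma]$. Letting $\eta\to0$ proves the first two inequalities of \eqref{sign} with $\nu=\delta$.

Next let $u_1$ be a test control and put $u_2=\alpha(u_1)$, which vanishes on $[0,\rho]$. Choose a grid $(S_i')$ along which $u_2$ is square integrable, and put $\sigma_i=(S_i'\vee\rho)\wedge\sigma$. Completing the square in $u_2$ and using \eqref{trunc} and \eqref{local} at $\sigma_i$, we get
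\[
\E\int_\rho^{\sigma_i}\big(\ip{\cR^\sharp\check u_1}{\check u_1}+\ip{\hat\cR^\sharp\hat u_1}{\hat u_1}\big)dt
\le\E\int_\rho^{\sigma_i}\mathbf R[u]\,dt\le-(\delta-c\sqrt\eta)\|u_1\|_{\sigma_i}^2 .
\]
Let $i\to\infty$. Then $\cR^\sharp$ and $\hat\cR^\sharp$ are at most $-(\delta-c\sqrt\eta)I$ on $(\rho,\sigma]$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{cor}\label{C:finite}
Assume (H) and let $T<\infty$.
\begin{itemize}
\item[a)] Suppose that the strategies $\alpha,\beta$ map $L^2$ into $L^2$, and that $\beta$ is delayed along a grid with $S_k=T$ for some deterministic $k$. Then C1 and C2 imply statement i) of Theorem \ref{T:main}.
\item[b)] If $\bG$ is trivial, i) holds if and only if some strategy of Player 2 satisfies C1 and some delayed strategy of Player 1 satisfies C2.
\end{itemize}
\end{cor}

\begin{proof}
Here (S) is automatic, and every $L^2$ control gives a trajectory. Starting from $u_2^0=0$, define
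\[
u_2^{k+1}=\alpha\big(\beta(u_2^k)-e_1\big)+e_2\in L^2 .
\]
By induction, $u_2^{k+1}=u_2^k$ on $[0,S_k]$. So \eqref{loop} is solved in $L^2$ after finitely many steps, and C0 holds. This proves a). If $\bG$ is trivial, every grid is deterministic and reaches $T$, and $L^2_{\rm loc}=L^2$. Then b) follows from a) and Theorem \ref{T:main}.
\end{proof}

\begin{rem}
Let $\bG$ be trivial. Then the gains \eqref{gains} are bounded, so ii) may be restricted to bounded gains. For $T=\infty$, the equivalence of i) and ii) is the infinite-horizon counterpart of \cite[Theorem 3.15]{AD}, for bounded measurable time-varying coefficients.

For $T<\infty$ and continuous data, we recover that theorem itself. Indeed, the gains \eqref{gains} are then continuous, and continuous gains are stabilizing. Moreover, on $\cU_0$ the norm $\|z\|$ is equivalent to $\|u_1\|$ under \eqref{law2} and to $\|u_2\|$ under \eqref{law1}.
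\end{rem}

If neither player reacts instantaneously, we obtain the saddle point signs.

\begin{thm}\label{T:saddle}
Assume (H) and let $T\in(0,\infty]$. The following are equivalent.
\begin{itemize}
\item[i)] There is a stabilizing solution with $\cR_{11},\hat\cR_{11}\le-\nu I$ and $\cR_{22},\hat\cR_{22}\ge\nu I$ for some $\nu>0$.
\item[ii)] Statement ii) of Theorem \ref{T:main} holds with $W=\hat W=0$.
\item[iii)] Statement iii) of Theorem \ref{T:main} holds with both strategies delayed.
\end{itemize}
\end{thm}

\begin{proof}
For i)$\Rightarrow$ii), take $\Phi=F_1$ and $K=F_2$, and likewise with hats. The two laws mean $v_1=0$ and $v_2=0$, and \eqref{rep2} gives the inequalities.

For ii)$\Rightarrow$iii), add $|K|^2+|\hat K|^2$ to the integrand defining $S_k$ and sample both laws. The bound $\|\bD-\bD_\eta\|\le c\sqrt\eta$ is unchanged, and C1 now follows in the same way as C2.

For iii)$\Rightarrow$i), Theorem \ref{T:main} gives the solution and the bounds on $\cR_{22},\hat\cR_{22}$. Repeat Step 3 with the grid of $\alpha$. For a test control $u_1$ we have $\alpha(u_1)=0$ on $[0,\sigma]$. Then \eqref{trunc} and \eqref{local} give $\cR_{11},\hat\cR_{11}\le-\delta I$.
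\end{proof}

\subsection{Examples}

In both examples $n=m_1=m_2=1$, there are no mean-field terms, and $w$ does not enter the dynamics.

\begin{ex}[Bounded gains are not enough]
Let $T=1$, and let $\bG$ be generated by a Brownian motion $N$. For $k\ge1$ put
\[
t_k=1-2^{-k},\qquad g_k=\frac{N(t_{k+1})-N(t_k)}{\sqrt{t_{k+1}-t_k}},\qquad B_k=\{k-1\le|N(t_1)|<k\}.
\]
Let $G=2\sum_k1_{B_k}\cos g_k$ and $Y(t)=\E_tG=Y(0)+\int_0^t\Lambda\,dN$. Consider
\[
dx=(u_1+u_2)\,dN,\qquad\cJ=\E\Big[Gx(1)^2+\int_0^1\big(u_2^2-u_1^2-Y(u_1+u_2)^2\big)dt\Big].
\]
All data are bounded. For $X=\hat X=Y$ we get $\cM=0$, $\cL=(\Lambda\ \ \Lambda)$ and $\cR=\operatorname{diag}(-1,1)$, and the same with hats. Thus \eqref{ric} holds, with $F=(\Lambda\ \ {-\Lambda})^\top$.

We have $\E_s\int_s^1\Lambda^2dt\le4$, and the closed loop is $dx=(v_1+v_2)dN$. By Lemma \ref{L:est} b), the solution is stabilizing. So statement i) holds in both Theorem \ref{T:main} and Theorem \ref{T:saddle}.

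Now take $x(0)=0$, $u_1=0$ and $u_2=1_{B_k}1_{(t_k,t_{k+1}]}$. Since $\E\cos g_k=e^{-1/2}$ and $\E[g_k^2\cos g_k]=0$,
\[
\cJ=(1-2e^{-1/2})\|u_2\|^2<-\tfrac15\|u_2\|^2 .
\]
If Player 1 instead uses \eqref{law1} with bounded gains, then $u_1$ vanishes before $t_k$ and $\|u_1\|\le c\,2^{-k/2}\|u_2\|$. The cost is therefore still negative for large $k$. No bounded feedback of the leader makes the cost convex. In particular, no bounded feedback change of the controls makes this game uniformly concave-convex.
\end{ex}

\begin{ex}[The two laws must stabilize together]
Let $T=\infty$, let $\bG$ be trivial, and consider
\[
\dot x=-x+u_1+u_2,\qquad\cJ=\E\int_0^\infty\big((u_2-\tfrac23x)^2-(u_1-\tfrac23x)^2\big)dt .
\]
The law $u_2=\frac23x$ gives the stable system $\dot x=-\frac13x+u_1$. Under this law, for $z\in\cU_0$,
\[
\cJ=-\|\dot x-\tfrac13x\|^2=-\|\dot x\|^2-\tfrac19\|x\|^2\le-\delta\|z\|^2 .
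\]
Symmetrically, $u_1=\frac23x$ gives a stable system and $\cJ\ge\delta\|z\|^2$. However, the Riccati equation is $-\dot X=\frac23X$. Its only bounded solution is $X=0$, with the unstable closed loop $\dot x=\frac13x$. So C0 cannot be omitted, and the condition on \eqref{joint} cannot be replaced by stability under each law separately.

Separate stability is not necessary either. For $\dot x=x+u_1$ with running cost $u_2^2-u_1^2$, the solution $X=\hat X=-2$ is stabilizing and satisfies \eqref{sign}, although Player 2 has no influence on the state.
\end{ex}

\section{Conclusion}

Under (H), stabilizing solvability of the coupled Riccati equations is equivalent to stabilizability together with uniform nondegeneracy of the cost. A well-posed pair of strategies satisfying C1 and C2, with the leader's strategy delayed, forces both this nondegeneracy and the leader-follower signs. Conversely, such a pair exists whenever there is a stabilizing solution with these signs. The criterion of \cite{AD} thus extends to random coefficients, jumps, an infinite horizon and nonlinear strategies.

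We have not treated a singular $\cR$. Nor have we treated mean-field systems whose coefficients depend on the individual noise $w$, for which the splitting \eqref{split} is no longer available.

\section{Appendix}

\begin{lem}\label{L:est}
Let $x$ vanish before a stopping time $\tau$, with $x(\tau)=\xi$ and $dx=\sum_{j=0}^df_j\,dN_j$ afterwards. Put $I_k=[k,k+1]\cap[0,T]$.
\begin{itemize}
\item[a)] For stopping times $\tau\le\rho\le\sigma\le\rho+1$,
\begin{equation}\label{e1}
\E\sup_{[\rho,\sigma]}|x-x(\rho)|^2\le c\,\E\int_\rho^\sigma|f|^2dt .
\end{equation}
Moreover, $\sum_k\E\sup_{I_k}|x|^2\le c(\E|\xi|^2+\|x_-\|^2+\|f\|^2)$.
\item[b)] If $F$ satisfies Definition \ref{D:stab} a), then $\E\int_{I_k}|Fx_-|^2dt\le c\,\E\sup_{I_k}|x|^2$.
\item[c)] Let $F,\hat F$ be $\bG$-predictable, and let $\rho\le\sigma$ be $\bG$-stopping times with $\int_\rho^\sigma(1+|F|^2+|\hat F|^2)dt\le\kappa$. Then \eqref{state} with $u=F\check x_-+\hat F\hat x_-+v$ has a unique square integrable solution on $(\rho,\sigma]$. Its squared norm is at most $c(\kappa)(\E|x(\rho)|^2+\|v\|^2)$. The same holds for an ordinary system in its own filtration. Additive $L^2$ terms may be included in the integrands, and their squared norms are then added to the bound.
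\end{itemize}
\end{lem}

\begin{proof}
Estimate \eqref{e1} follows from the Doob and Cauchy--Schwarz inequalities. It gives the second estimate directly if $T<\infty$. If $T=\infty$, extend $f$ by zero before $\tau$. For $t\in I_k$,
\[
\sup_{I_k}|x|\le|x(t)|+|\xi|1_{\{k<\tau\le k+1\}}+2\sup_{t'\in I_k}\Big|\sum_j\int_k^{t'}f_j\,dN_j\Big| .
\]
Square, integrate over $t\in I_k$, take expectations and sum over $k$.

For b), let $p(t)=\sup_{[k,t]}|x|^2$, with $p(k-)=0$, and let $\theta$ be the right end of $I_k$. The c\`adl\`ag process $\E_t\int_t^\theta|F|^2dt'$ is bounded by $c$ on $I_k$. Fubini's theorem and optional projection give
\[
\E\int_{I_k}|F|^2p\,dt=\E\int_{I_k}\Big(\E_t\int_t^\theta|F|^2dt'\Big)dp(t)\le c\,\E p(\theta).
\]

For c), insert $z\in L^2$ in the right side of the state equation, and use the resulting $x$ to form a new $z$. By \eqref{e1}, this affine map has Lipschitz constant at most $c\sqrt\kappa$ when $\kappa\le1$. So it is a contraction for small $\kappa$. In general, cut $(\rho,\sigma]$ into a bounded number of intervals on which the integral is small.
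\end{proof}

By localization, c) gives unique solutions for locally square integrable gains and inputs.

\begin{lem}\label{L:lift}
Let $F$ be a $\bG$-predictable gain that stabilizes $\Sigma$. Fix $(s,\xi)$, a trajectory $\hat z$ of $\hat\Sigma$ from $(s,\hat\xi)$, and $\check v\in L^2(s,T)$ with zero mean over $\Omega^1$. There is a unique trajectory $z$ of \eqref{state} from $(s,\xi)$ with mean $\hat z$ and $V\check z=\check v$. It satisfies
\[
\|z\|^2\le c\big(\E|\xi|^2+\|\check v\|^2+\|\hat z\|^2\big).
\]
Consequently, if $(F,\hat F)$ is a stabilizing pair, each $v\in L^2(s,T)$ equals $\bV z$ for exactly one trajectory from $(s,\xi)$, and $\|z\|^2\le c(\E|\xi|^2+\|v\|^2)$. In particular, (S) holds and $\bV:\cU_s\to L^2(s,T)$ is an isomorphism, uniformly in $s$.
\end{lem}

\begin{proof}
We solve the second equation of \eqref{split} with $\check u=F\check x_-+\check v$ and forcing $f_j=\hat C_j\hat z$. By linearity and Definition \ref{D:stab} b), it is enough to bound the response to $f$ when $\check\xi=0$ and $\check v=0$.

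For an unforced closed-loop solution from $(t_0,\zeta)$, the function $\phi(t)=\E\int_t^T|z|^2dt'$ satisfies $\phi(t)\le c\,\E|x(t)|^2\le-c\,\phi'(t)$ for a.e.\ $t$. Hence
\begin{equation}\label{decay}
\phi(t)\le c\,e^{-(t-t_0)/c}\,\E|\zeta|^2 .
\end{equation}

Let $z^k$ be the closed-loop response to $f1_{I_k}$. Let $h^k$, with state $y^k$, be the response on $I_k$ to the same forcing with zero control. On $I_k$, the difference $z^k-h^k$ is the unforced closed-loop solution with input $v=Fy^k_-$. By Lemma \ref{L:est} and Definition \ref{D:stab} b), both $\|z^k1_{I_k}\|$ and the $L^2$ norm of the state of $z^k$ at the end of $I_k$ are at most $c\|f1_{I_k}\|$. Then \eqref{decay} gives
\[
\|z^k1_{I_i}\|\le c\,e^{-(i-k)/c}\|f1_{I_k}\|,\qquad i\ge k .
\]
Young's convolution inequality yields $\|\sum_kz^k\|\le c\|f\|$.

The mean over $\Omega^1$ of the full solution $\check z$ solves a homogeneous linear equation with zero initial value, so it vanishes. Thus $z=\check z+\hat z$ is the required trajectory, and it is unique by Lemma \ref{L:est} c). For the last assertions, first solve $\hat\Sigma$ with $\hat u=\hat F\hat x_-+\hat v$. The operator $\bV$ is bounded by Lemma \ref{L:est} a) and b).
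\end{proof}

\begin{lem}\label{L:avg}
For every $c_1>0$ there are $\gamma>0$ and an integer $k_*$ with the following property. Let $Y_{i,k}$, $0\le i\le k$, be random square matrices such that
\[
Y_{i,k+1}=Y_{k,k+1}Y_{i,k},\qquad Y_{i,k}=I+D_{i,k}+M_{i,k}.
\]
Suppose that the $(M_{i,k})_{k\ge i}$ are martingales in a common filtration, with $M_{i,i}=0$, $\E|M_{i,k}|^2\le c_1$ and $\E|D_{i,k}|^2\le\gamma$. Then, for some $k<k_*$,
\[
\mathbb P\big(|Y_{k,k+1}-I|\ge1/2\big)\le1/2 .
\]
\end{lem}

\begin{proof}
Choose an integer $q\ge2$ with $2\sqrt{c_1/(q-1)}\le1/24$. Put $\gamma=24^{-2}$ and $k_*=2q^q$. For $0\le l<q$ let
\[
\epsilon(i,l)=\E\big|M_{i,i+q^{l+1}}-M_{i,i+q^l}\big|^2 .
\]
Martingale increments are orthogonal, so $\sum_l\epsilon(i,l)\le c_1$ for each $i$. Hence, for some $l$, the average of $\epsilon(i,l)$ over $0\le i<q^q$ is at most $c_1/q$.

Put $a=q^l$. Since $qa$ divides $q^q$, this range of $i$ splits into progressions $\{i_0,i_0+a,\dots,i_0+(q-1)a\}$. On one of them the average is again at most $c_1/q$. Remove $i_0$ from it and call the remaining set $\mathcal I$. The average of $\epsilon(i,l)$ over $\mathcal I$ is at most $c_1/(q-1)$.

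Let $k=i_0+qa$. Then $k<k_*$, and $i+a\le k<k+1\le i+qa$ for all $i\in\mathcal I$. For $j\in\{k,k+1\}$, let $\bar Y_j$ be the average of $Y_{i,j}$ over $i\in\mathcal I$. We have
\[
\bar Y_j-I=\frac1{q-1}\sum_{i\in\mathcal I}\Big(D_{i,j}+M_{i,i+a}+(M_{i,j}-M_{i,i+a})\Big).
\]
The variables $M_{i,i+a}$, $i\in\mathcal I$, are martingale increments over disjoint intervals, so they are orthogonal. Also $\E|M_{i,j}-M_{i,i+a}|^2\le\epsilon(i,l)$. Therefore
\[
\big(\E|\bar Y_j-I|^2\big)^{1/2}\le\sqrt\gamma+2\sqrt{c_1/(q-1)}\le1/12 .
\]
By Chebyshev's inequality, with probability at least $1/2$ both $\bar Y_k$ and $\bar Y_{k+1}$ lie within $1/6$ of $I$. Since $\bar Y_{k+1}=Y_{k,k+1}\bar Y_k$, on that event
\[
|Y_{k,k+1}-I|=\big|(\bar Y_{k+1}-\bar Y_k)\bar Y_k^{-1}\big|\le\tfrac13\cdot\tfrac65<\tfrac12 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} S. Aberkane and V. Dragan. An addendum to the problem of zero-sum LQ stochastic mean-field dynamic games (extended version). arXiv preprint, February 2023.

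\bibitem{BCR} R. Buckdahn, P. Cardaliaguet and C. Rainer. Nash equilibrium payoffs for nonzero-sum stochastic differential games. \emph{SIAM J. Control Optim.}, 43, 624--642, 2004.

\bibitem{CKS} T. Choulli, L. Krawczyk and C. Stricker. $\mathcal E$-martingales and their applications in mathematical finance. \emph{Ann. Probab.}, 26, 853--876, 1998.

\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang. Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach. arXiv:2605.13204, 2026.

\bibitem{DAM} V. Dragan, S. Aberkane and T. Morozan. On the bounded and stabilizing solution of a generalized Riccati differential equation arising in connection with a zero-sum linear quadratic stochastic differential game. \emph{Optimal Control Appl. Methods}, 41, 2020.

\bibitem{EK} R. J. Elliott and N. J. Kalton. The existence of value in differential games. \emph{Mem. Amer. Math. Soc.}, 126, 1972.

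\bibitem{GK} I. C. Gohberg and M. G. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. Amer. Math. Soc., 1970.

\bibitem{HI} A. Halanay and V. Ionescu. \emph{Time-Varying Discrete Linear Systems}. Birkh\"auser, 1994.

\bibitem{Jack} J. Jackson. The reverse H\"older inequality for matrix-valued stochastic exponentials and applications to quadratic BSDE systems. arXiv:2202.13886, 2022.

\bibitem{Kaz} N. Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{LSY} X. Li, J. Shi and J. Yong. Mean-field linear-quadratic stochastic differential games in an infinite horizon. \emph{ESAIM: COCV}, 27, article 81, 2021.

\bibitem{MR} A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 42, 819--830, 1997.

\bibitem{Pham} H. Pham. Linear quadratic optimal control of conditional McKean--Vlasov equation with random coefficients and applications. \emph{Probab. Uncertain. Quant. Risk}, 1, article 7, 2016.

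\bibitem{Protter} P. Protter. \emph{Stochastic Integration and Differential Equations}, 2nd edn. Springer, 2005.

\bibitem{Sun17} J. Sun. Mean-field stochastic linear quadratic optimal control problems: open-loop solvabilities. \emph{ESAIM: COCV}, 23, 1099--1127, 2017.

\bibitem{Sun21} J. Sun. Two-person zero-sum stochastic linear-quadratic differential games. \emph{SIAM J. Control Optim.}, 59, 1804--1829, 2021.

\bibitem{SWWen} J. Sun, H. Wang and J. Wen. Zero-sum Stackelberg stochastic linear-quadratic differential games. arXiv:2109.14893, 2021.

\bibitem{SWWu} J. Sun, H. Wang and Z. Wu. Mean-field linear-quadratic stochastic differential games. \emph{J. Differential Equations}, 296, 2021.

\bibitem{SXY} J. Sun, J. Xiong and J. Yong. Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls. \emph{Ann. Appl. Probab.}, 31, 460--499, 2021.

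\bibitem{Tang} S. Tang. General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations. \emph{SIAM J. Control Optim.}, 42, 53--75, 2003.

\bibitem{TLX} Y. Tang, X. Li and J. Xiong. Constrained zero-sum stochastic linear-quadratic differential game for jump-diffusion systems with random coefficients. arXiv:2603.07428, 2026.

\bibitem{Yong} J. Yong. Linear-quadratic optimal control problems for mean-field stochastic differential equations. \emph{SIAM J. Control Optim.}, 51, 2809--2838, 2013.

\bibitem{Zames} G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Trans. Automat. Control}, 11, 228--238, 1966.

\bibitem{ZDM} F. Zhang, Y. Dong and Q. Meng. Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients. \emph{SIAM J. Control Optim.}, 58, 393--424, 2020.

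\bibitem{ZX} P. Zhang and Z. Q. Xu. Multidimensional indefinite stochastic Riccati equations and zero-sum stochastic linear-quadratic differential games with non-Markovian regime switching. arXiv:2309.05003, 2023.

\end{thebibliography}
\end{document}
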